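# The Dimension of Power Fréchet Mean Sets for Exponents Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\alpha\in(0,1)$, the minimizers of $q\mapsto\mathbb E[d(Y,q)^\alpha-d(Y,o)^\alpha]$ form the $\alpha$-Fréchet mean set of $Y$. Strong laws for this set need no moment condition, but the set can have many elements, even in Euclidean space. We ask how large it can be. In every separable Hadamard space and for every distribution, its dimension is bounded by a number smaller than $2-\alpha$ that depends only on $\alpha$. The dimension is at most $1$ if balls of radius $r$ have probability $O(r^{2-\alpha})$. This condition is sharp: with any smaller exponent, the mean set of a planar distribution can be a Koch arc of dimension greater than $1$. In Euclidean spaces, the mean set contains no Jordan curve, and every sample has only finitely many means.

## 1 Power Fréchet Mean Sets

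Let $Y$ be a random vector in $\mathbb R^s$ with enough moments, and consider the minimizers of $q\mapsto\mathbb E[|Y-q|^\alpha]$. For $\alpha>1$ there is exactly one. For $\alpha=1$ they form a point or a segment. For $\alpha<1$ convexity is lost: if $Y$ is uniform on two points, the minimizers are exactly these two points.

Some convexity survives. The Hessian of $z\mapsto|z|^\alpha$ is

$$\alpha|z|^{\alpha-2}\Big(I-(2-\alpha)\frac{zz^\top}{|z|^2}\Big),\tag{1}$$

and its trace on every two-dimensional subspace is positive. Thus, where we may differentiate under the expectation, the objective is degenerate in at most one direction at a minimizer. This suggests that the set of minimizers is at most one-dimensional, however large $s$ is. We will see that this is true for sufficiently diffuse distributions and false in general.

Let $(\mathcal Q,d)$ be a metric space, $o\in\mathcal Q$, and $Y$ a random variable in $\mathcal Q$ with distribution $\mu$. **Throughout, $\alpha\in(0,1)$.** The *objective function* and the *$\alpha$-Fréchet mean set* are

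$$F(q)=\mathbb E[d(Y,q)^\alpha-d(Y,o)^\alpha],\qquad M=\operatorname*{arg\,min}_{q\in\mathcal Q}F(q).$$

As $d^\alpha$ is a metric, $F$ is finite and continuous. By dominated convergence, $F(q)/d(q,o)^\alpha\to1$ as $d(q,o)\to\infty$. Hence $M$ is closed and bounded. If $\mu$ is an empirical distribution, we call $M$ a *sample mean set*. We write $\mathrm B(x,r)$ for closed balls.

**Definition 1.1.**

(i) A set is *$r$-separated* if its distinct points have distance at least $r$.

(ii) The *upper box dimension* of a bounded set is the infimum of all $\beta\ge0$ such that its $r$-separated subsets have $O(r^{-\beta})$ points as $r\to0$.

(iii) The *Assouad dimension* of a set $A$ is the infimum of all $\beta\ge0$ such that the $r$-separated subsets of $A\cap\mathrm B(x,R)$ have $O((R/r)^\beta)$ points, uniformly in $x\in A$ and $0<r\le R$.

**Remark 1.2.** For bounded sets, the Hausdorff dimension is at most the upper box dimension, which is at most the Assouad dimension.

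We show that in every separable Hadamard space, $M$ has Assouad dimension at most some $\beta_\alpha<2-\alpha$, with constants that depend only on $\alpha$ (Theorem 3.2). If in addition $\mu(\mathrm B(x,r))\le Cr^{2-\alpha}$ for all $x$ and $r$, the upper box dimension is at most $1$ (Corollary 3.4). The means $x$ with $\mathbb E[d(Y,x)^{\alpha-2}]<\infty$ form a countably $1$-rectifiable set (Theorem 3.5). In $\mathbb R^s$, mean sets contain no Jordan curve and sample mean sets are finite (Theorem 4.2).

In the other direction, every nonempty compact subset of a sufficiently Reifenberg flat planar set is a mean set (Theorem 5.2). Thus, for every $\alpha\in(0,1)$ there are mean sets of Hausdorff dimension greater than $1$, and the exponent $2-\alpha$ in the condition on $\mu$ cannot be lowered (Corollary 5.3). We do not determine the exact supremum of the possible dimensions.

Schötz (2022, Corollary 5.2) proves strong laws for $\alpha$-Fréchet mean sets with $\alpha\le1$ without moment assumptions. Our question concerns the limit set in these laws. Evans and Jaffe (2020) and Blanchard and Jaffe (2022) study the estimation of mean sets for exponents of at least $1$. In Hadamard spaces, Sturm (2003) proves uniqueness for the exponent $2$. Schötz (2023) treats exponents in $[1,2]$ and characterizes non-unique medians; for medians in Banach spaces, see Kemperman (1987). Huckemann and Lytchak (2026) show that non-uniqueness is dense in many noncontractible spaces. O'Hara (2012) studies location and uniqueness of the minimizers for uniform distributions on Euclidean bodies. We know of no earlier results on the dimension of $M$ for $\alpha<1$.

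The closest work is by Dinew and Dinew (2016a,b) on minimum sets of strictly subharmonic functions in the plane. They show that closed Koch curves with small angles are such sets, and they bound the dimension of the quasicircles that can occur. The idea of testing Koch curves comes from there. A planar objective function is strictly subharmonic, but it must also satisfy a nonlocal inequality of order $2+\alpha$. Their examples therefore do not carry over, and their closed curves are never mean sets.

The trace property of (1) is $2$-plurisubharmonicity in the sense of Harvey and Lawson (2013). Balagué et al. (2013) use second-order conditions on potentials to bound the dimension of minimizers of interaction energies from below. Our count over scales in Theorem 3.1 is in the spirit of mean porosity (Koskela and Rohde, 1997).

Section 2 derives local restrictions on $M$, and section 3 turns them into dimension bounds. Section 4 specializes to Euclidean spaces, and section 5 constructs fractal mean sets. Appendix A describes the Koch curve that we use. Appendix B contains two auxiliary results.

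## 2 Local Geometry of Mean Sets

In this section, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$.

**Assumptions 2.1.**

- HADAMARD: $(\mathcal Q,d)$ is a separable, complete CAT(0) space.

**Remark 2.2.** Examples include separable Hilbert spaces, hyperbolic spaces, and spaces of phylogenetic trees. We use the following consequences of HADAMARD; see Bridson and Haefliger (1999, Chapters II.1–II.2) and Sturm (2003, Propositions 4.3 and 4.4).

(i) Geodesics exist and are unique, and $d(y,\cdot)$ is convex along them. The distance from a vertex of a triangle to a point of the opposite side is at most the corresponding distance in the Euclidean triangle with the same side lengths. In particular, the midpoint $m$ of $x$ and $a$ satisfies

$$d(y,m)^2\le\tfrac12d(y,x)^2+\tfrac12d(y,a)^2-\tfrac14d(x,a)^2.\tag{2}$$

(ii) Let $S$ be a nonempty finite set, and write $\operatorname{avg}$ for the arithmetic mean. The function $q\mapsto\operatorname{avg}_{a\in S}d(q,a)^2$ attains its minimum $\operatorname{Var}(S)$ at a point $m_S$, and

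$$\operatorname{avg}_{a\in S}d(q,a)^2\ge\operatorname{Var}(S)+d(q,m_S)^2\quad\text{for all }q.\tag{3}$$

First we show that $M$ is finite-dimensional even if $\mathcal Q$ is not.

**Lemma 2.3.** *Assume HADAMARD and let $r>0$. A subset of $M$ with all mutual distances in $[r,4r]$ has at most $C$ points.*

*Proof.* Rescale so that $r=1$. A finite set $S$ of at least two points with mutual distances in $[1,4]$ satisfies $\frac18\le\operatorname{Var}(S)\le16$. For the lower bound, note that at most one of its points is closer than $\frac12$ to $m_S$.

Let $k\ge2000$ be an integer, to be fixed in terms of $\alpha$. Suppose there is such a set $S\subseteq M$ with $k^{16k^3+1}$ points. As long as $S$ has a subset of size $|S|/k$ with variance below $\operatorname{Var}(S)-k^{-3}$, replace $S$ by that subset. This happens fewer than $16k^3$ times. The final set has $|S|\ge k^2$, and all its subsets of size $|S|/k$ have variance at least $\operatorname{Var}(S)-k^{-3}$. With $m=m_S$, we claim that

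$$\operatorname{avg}_{a\in S}d(y,a)^\alpha>d(y,m)^\alpha\quad\text{for all }y\in\mathcal Q.\tag{4}$$

Integration then gives $\operatorname{avg}_{a\in S}F(a)>F(m)$, which contradicts $S\subseteq M$.

Fix $y$ and set $D=d(y,m)$. Split $S$ into $k$ blocks of equal size, where the block $S_1$ consists of the points nearest to $y$. Applying (3) to each block with $q=m$ gives

$$\operatorname{Var}(S)\ge\operatorname{Var}(S)-k^{-3}+k^{-1}d(m,m_{S_1})^2.$$

Hence $d(m,m_{S_1})\le1/k$. Applying (3) to $S_1$ with $q=y$ now yields

$$d(y,a)^2\ge\tfrac18+(D-1/k)_+^2\quad\text{for }a\in S\setminus S_1.\tag{5}$$

So the left side of (4) is at least $(1-1/k)\big(\frac18+(D-1/k)_+^2\big)^{\alpha/2}$. Choose $k$ so large that this exceeds $D^\alpha$ for all $D\in[0,8]$.

Now let $D>8$. Set $u_a=d(y,a)-D$, $g=\operatorname{avg}u_a$, and $h=\operatorname{avg}u_a^2$. By (3), $|u_a|\le d(a,m)\le4$ and $2Dg+h\ge\frac18$. By (5), the negative parts of the $u_a$ have average at most $5/k$. Thus $h\le4\operatorname{avg}|u_a|\le4g+40/k$, and $(2D+4)g\ge\frac18-\frac{40}k$. Therefore

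$$Dg-h\ge(D-4)g-\tfrac{40}k\ge\tfrac15\big(\tfrac18-\tfrac{40}k\big)-\tfrac{40}k>0.$$

As $(1+z)^\alpha\ge1+\alpha(z-z^2)$ for $z\ge-\frac12$, the left side of (4) is at least $D^\alpha+\alpha D^{\alpha-2}(Dg-h)>D^\alpha$. ∎

For $t\ge1$, let $N(t)$ be the supremum of the sizes of $r$-separated subsets of $M\cap\mathrm B(x,tr)$. The supremum runs over all spaces satisfying HADAMARD, all distributions, all $x\in M$, and all $r>0$. By taking a maximal separated set, we can cover $M\cap\mathrm B(x,tr)$ with at most $N(t)$ balls of radius $r$ centered in $M$. Thus $N(tt')\le N(t)N(t')$. Lemma 2.3 gives $N(2)<\infty$, so $N$ is finite and grows at most polynomially.

The next definition measures the size of the second derivatives of $F$ when we ignore scales below $r$.

**Definition 2.4.** For $x\in\mathcal Q$ and $r\ge0$, set

$$T(x,r)=\mathbb E\big[(d(Y,x)+r)^{\alpha-2}\big].$$

If this is finite, let $w_{x,r}$ be the probability measure with $\mu$-density $(d(\cdot,x)+r)^{\alpha-2}/T(x,r)$. For $a\ne x$, set

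$$v_{xa}(y)=\frac{d(y,a)-d(y,x)}{d(x,a)}\in[-1,1].$$

By the triangle inequality,

$$T(x',r')\ge T(x,r)\quad\text{whenever }d(x,x')+r'\le r,\tag{6}$$

and the same inequality holds pointwise for the integrands.

The following lemma replaces the Hessian argument of section 1. Over a range of scales on which $T$ is almost constant, $M$ cannot leave a point in two nearly uncorrelated directions.

**Lemma 2.5.** *There is $\eta\in(0,\alpha/100]$, depending only on $\alpha$, with the following property. Assume HADAMARD. Let $x\in M$, $R>0$, and $r\in[0,R]$ satisfy $T(x,r)\le(1+\eta)T(x,R/\eta)$. Then*

$$\Big|\int v_{xa}v_{xb}\,\mathrm dw_{x,r}\Big|\ge\frac\alpha5$$

*for all $a,b\in M\setminus\{x\}$ with $d(x,a),d(x,b)\in[r,R]$.*

*Proof.* Write $D=d(\cdot,x)$, $T=T(x,r)$, and $w=w_{x,r}$. All constants below are independent of $\eta\le1/100$. There are four steps:

1. Show that $w$ has little mass near $x$.
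2. Bound $\int v_{xa}^2\,\mathrm dw$ from below.
3. Show that most distance functions are almost affine on the sides of a triangle.
4. Compare with a Euclidean triangle.

*Step 1.* Let $E=\{D>R/(2\eta)\}$. Outside $E$ we have $D+R/\eta\ge2(D+r)$. Hence $T(x,R/\eta)\le T\cdot(1-\frac12w(E^c))$, and the hypothesis gives $w(E^c)\le2\eta$.

*Step 2.* Let $t=d(x,a)$, let $m$ be the midpoint of $x$ and $a$, and set

$$J=\tfrac12D^\alpha+\tfrac12d(\cdot,a)^\alpha-d(\cdot,m)^\alpha.$$

As $x,a\in M$, we have $\int J\,\mathrm d\mu\le0$. Where $D\ge4t$, put $z=t/D$ and $v=v_{xa}$. By (2) and Taylor's theorem,

$$\begin{aligned}D^{-\alpha}J&\ge\tfrac12+\tfrac12(1+zv)^\alpha-\big(1+zv+z^2(\tfrac12v^2-\tfrac14)\big)^{\alpha/2}\\&=\tfrac\alpha8z^2\big(1-(2-\alpha)v^2\big)+O(z^3).\end{aligned}$$

Where $D<4t$, we have $J\ge-(5t)^\alpha$. Together, $J\ge-Ct^2(D+r)^{\alpha-2}$ everywhere.

Use this last bound on $E^c$. On $E$, use the expansion, in which $z\le2\eta$ and $D=(1+O(\eta))(D+r)$. After integrating and dividing by $t^2T$, we obtain

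$$\int v_{xa}^2\,\mathrm dw\ge\frac1{2-\alpha}-C\eta.\tag{7}$$

The same holds for $b$.

*Step 3.* Define the convex function $\Lambda(q)=\int_ED^{\alpha-1}(d(\cdot,q)-D)\,\mathrm d\mu$. For positive $t\in[r,R]$ and $q\in\mathrm B(x,t)$,

$$F(q)-F(x)=\alpha\Lambda(q)+O(tRT).$$

Indeed, the Taylor remainder on $E$ integrates to $O(t^2T)$. On $E^c$,

$$|d(\cdot,q)^\alpha-D^\alpha|\le Ct(D+t)^{\alpha-1}\le Ct\frac R\eta(D+r)^{\alpha-2},$$

which integrates to $O(tRT)$ by Step 1. Since $x\in M$, we conclude that

$$\Lambda\ge-CtRT\ \text{ on }\mathrm B(x,t),\qquad\Lambda\le CtRT\ \text{ on }M\cap\mathrm B(x,t).\tag{8}$$

Let $\rho=\min(d(x,a),d(x,b))$. Let $a'$ and $b'$ be the points at distance $\rho$ from $x$ on the geodesics to $a$ and $b$. Convexity and (8) give $\Lambda(a'),\Lambda(b')\le C\rho RT$.

Consider the two functions $v_{xa}-v_{xa'}$ and $v_{xb}-v_{xb'}$, and the three *gaps*

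$$\rho^{-1}\big(\tfrac12d(\cdot,q)+\tfrac12d(\cdot,q')-d(\cdot,m)\big),$$

where $[q,q']$ is a side of the triangle $x,a',b'$ and $m\in\mathrm B(x,\rho)$ is its midpoint. Each of these five functions $g$ takes values in $[0,2]$. By the bounds on $\Lambda$, each satisfies $\int_ED^{\alpha-1}g\,\mathrm d\mu\le CRT$. On $E$ we have $D^{\alpha-1}\ge\frac R{2\eta}(D+r)^{\alpha-2}$. With Step 1, it follows that

$$\int g\,\mathrm dw\le C\eta.\tag{9}$$

*Step 4.* Now let $g$ be the sum of the three gaps, $v=v_{xa'}$, and $v'=v_{xb'}$. Let $\theta$ be the angle at $x$ in the Euclidean comparison triangle of $x,a',b'$. We claim that, at every $y$,

$$v^2+v'^2-2vv'\cos\theta\le(1+4g)^2.\tag{10}$$

If $\theta=0$, the left side vanishes. If $\theta=\pi$, then $x$ is the midpoint of $a'$ and $b'$, so $0\le v+v'\le2g$.

Otherwise, let $\ell$ be the affine function on the comparison triangle that agrees with $d(y,\cdot)$ at the vertices, and let $e$ be its gradient. The left side of (10) equals $|e|^2\sin^2\theta$, and we may assume $e\ne0$. Along each side, $\ell-d(y,\cdot)$ is concave and vanishes at the ends. It therefore lies between $0$ and twice its midpoint value, hence in $[0,2\rho g]$.

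Some segment parallel to $e$ joins a vertex to the opposite side. Its length $h$ is at least the smallest height of the triangle, so $h\ge\frac12\rho\sin\theta$. By Remark 2.2 (i), the corresponding points of $\mathcal Q$ have distance at most $h$. Thus $|e|h\le h+2\rho g$, which proves (10).

Integrate (10). By (9), the right side has integral $1+O(\eta)$, and replacing $v,v'$ by $v_{xa},v_{xb}$ costs $O(\eta)$. With (7), we get

$$2\Big|\int v_{xa}v_{xb}\,\mathrm dw\Big|\ge\frac2{2-\alpha}-1-C\eta\ge\frac\alpha2-C\eta.$$

The claim follows for small $\eta$. ∎

We fix this $\eta$. The means at which $T$ barely grows can be counted as if they were on a line.

**Lemma 2.6.** *Assume HADAMARD. Let $x_0\in M$ and $0<r\le R$. Let $P\subseteq M\cap\mathrm B(x_0,R)$ be $r$-separated with $T(x,r)\le(1+\eta)T(x_0,2R)$ for all $x\in P$. Then $|P|\le CR/r$.*

*Proof.* After splitting $P$ into at most $N(2/\eta)$ parts, we may assume that its diameter $L$ is at most $\eta R$. We may also assume $|P|\ge2$, so that $r\le L$.

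For $x\in P$, (6) gives $T(x,r)\le(1+\eta)T(x,R)$. Thus Lemma 2.5 applies with $\eta R$ in place of $R$. Moreover, $w_{x,r}\ge(1+\eta)^{-1}w_0$ for $w_0=w_{x_0,2R}$. So replacing $w_{x,r}$ by $w_0$ changes the integral in that lemma by at most $2\eta$.

Set $c=\alpha/6$ and define the $1$-Lipschitz map $\iota\colon\mathcal Q\to L^2(w_0)$, $\iota q=d(\cdot,q)-d(\cdot,x_0)$. We have shown

$$|\langle\iota a-\iota x,\iota b-\iota x\rangle|\ge c\,d(x,a)\,d(x,b)\quad\text{for all }x,a,b\in P.$$

Split $P$ into at most $N(16/c)$ parts of diameter at most $cL/8$. Given a part $P'$, choose $x'\in P'$ and $b\in P$ with $d(x',b)\ge L/2$. Set $f(q)=\langle\iota q,\iota b-\iota x'\rangle$. For distinct $x,a\in P'$,

$$L^2\ge|f(a)-f(x)|\ge d(x,a)\big(c\,d(x,b)-d(x,x')\big)\ge\tfrac14cLr.$$

Hence $|P'|\le1+4L/(cr)$. ∎

## 3 Dimension Bounds in Hadamard Spaces

The packing bounds of this section follow from one weighted inequality. It shows that $M$ can exceed dimension $1$ only where $T(x,r)$ grows like a power of $1/r$.

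**Theorem 3.1.** *For every $\beta>1$ there are $p,C\in[1,\infty)$, depending only on $\alpha$ and $\beta$, with the following property. Assume HADAMARD. Let $x_0\in M$ and $0<r\le R$, and let $P\subseteq M\cap\mathrm B(x_0,R)$ be $r$-separated. Then*

$$\sum_{x\in P}T(x,r)^{-p}\le C\,(R/r)^\beta\,T(x_0,2R)^{-p}.$$

*Proof.* Let $\lambda\in(0,\frac12]$. For a ball $\mathrm B(x,\rho)$ with $x\in M$, choose a maximal $\lambda\rho$-separated subset of $M\cap\mathrm B(x,\rho)$. Call the balls $\mathrm B(x',\lambda\rho)$ around its points the *children* of $\mathrm B(x,\rho)$. They cover $M\cap\mathrm B(x,\rho)$, and there are at most $N(1/\lambda)$ of them. By (6), each satisfies $T(x',2\lambda\rho)\ge T(x,2\rho)$.

At most $C_1/\lambda$ children satisfy $T(x',2\lambda\rho)\le(1+\eta)T(x,2\rho)$, where $C_1$ depends only on $\alpha$. To see this, pass to a maximal $2\lambda\rho$-separated subset of their centers, which loses a factor of at most $N(2)$, and apply Lemma 2.6.

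Choose $\lambda$ with $C_1/\lambda+1\le\lambda^{-\beta}$, and then $p\ge1$ with $(1+\eta)^p\ge N(1/\lambda)$. Summing over both kinds of children gives

$$\sum_{x'}T(x',2\lambda\rho)^{-p}\le\lambda^{-\beta}T(x,2\rho)^{-p}.$$

Take $k\ge0$ such that $\rho_k=\lambda^kR\in[r,r/\lambda)$. Iterating $k$ times covers $P$ by balls $\mathrm B(z,\rho_k)$ with

$$\sum_zT(z,2\rho_k)^{-p}\le(R/r)^\beta T(x_0,2R)^{-p}.$$

Each of these balls contains at most $N(1/\lambda)$ points $x\in P$, and these satisfy $T(x,r)\ge T(z,2\rho_k)$ by (6). ∎

**Theorem 3.2.** *There are $\beta_\alpha<2-\alpha$ and $C_\alpha<\infty$, depending only on $\alpha$, with the following property. Assume HADAMARD. For all $x_0\in M$ and $0<r\le R$, every $r$-separated subset of $M\cap\mathrm B(x_0,R)$ has at most*

$$C_\alpha(R/r)^{\beta_\alpha}$$

*points. In particular, $M$ is compact and has Assouad dimension at most $\beta_\alpha$.*

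*Proof.* Let $\beta^*<\infty$ be the infimum of all $\beta'$ with $N(t)=O(t^{\beta'})$. We have to show $\beta^*<2-\alpha$. Suppose that $\beta^*\ge2-\alpha$. Fix $\beta\in(1,2-\alpha)$, take $p$ from Theorem 3.1, and let $\beta'>\beta^*$. Constants may now depend on $\alpha$, $\beta$, and $\beta'$.

Let $P\subseteq M\cap\mathrm B(x_0,R)$ be $r$-separated. We claim that, for every $y\in\mathcal Q$,

$$\sum_{x\in P}(d(y,x)+r)^{\alpha-2}\le C(R/r)^{\beta'}(d(y,x_0)+2R)^{\alpha-2}.\tag{11}$$

If $d(y,x_0)\ge2R$, this follows from $d(y,x)\ge\frac14(d(y,x_0)+2R)$ and $|P|\le C(R/r)^{\beta'}$. Otherwise, group the points according to $2^jr\le d(y,x)+r<2^{j+1}r$, where $1\le2^j\le4R/r$. Group $j$ has at most $N(2^{j+2})\le C2^{j\beta'}$ points. As $\beta'>2-\alpha$, the resulting geometric sum is at most $C(R/r)^{\beta'}R^{\alpha-2}$, which gives (11).

Integrating (11) yields $\sum_{x\in P}T(x,r)\le C(R/r)^{\beta'}T(x_0,2R)$. By Hölder's inequality and Theorem 3.1,

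$$|P|^{p+1}\le\Big(\sum_{x\in P}T(x,r)\Big)^p\sum_{x\in P}T(x,r)^{-p}\le C(R/r)^{p\beta'+\beta}.$$

Thus $(p+1)\beta^*\le p\beta'+\beta$. Letting $\beta'\downarrow\beta^*$ gives $\beta^*\le\beta<2-\alpha$, a contradiction.

Finally, $M$ is closed and totally bounded in a complete space, hence compact. ∎

**Assumptions 3.3.**

- FROSTMAN($\zeta$): There is $C<\infty$ such that $\mu(\mathrm B(x,r))\le Cr^\zeta$ for all $x\in\mathcal Q$ and $r>0$.

**Corollary 3.4.** *Assume HADAMARD and FROSTMAN($2-\alpha$). Then $M$ has upper box dimension at most $1$.*

*Proof.* Summing over dyadic annuli gives $T(x,r)\le C\log(2/r)$ for all $x$ and all $r\in(0,1]$. By Theorem 3.1, the $r$-separated subsets of the bounded set $M$ have $O(r^{-\beta}\log(2/r)^p)$ points. Here $\beta>1$ is arbitrary. ∎

**Theorem 3.5.** *Assume HADAMARD. Then*

$$M_{\mathsf{reg}}=\{x\in M\mid\mathbb E[d(Y,x)^{\alpha-2}]<\infty\}$$

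*is a countable union of sets that are bi-Lipschitz equivalent to subsets of $\mathbb R$.*

*Proof.* Let $(h_j)_{j\in\mathbb N}$ be dense in $L^1(\mu)$. The functions $f_j(q)=\int(d(\cdot,q)-d(\cdot,o))h_j\,\mathrm d\mu$ are Lipschitz. Let $M_{jk}$ be the set of all $x\in M$ such that

$$|f_j(a)-f_j(x)|\ge\tfrac\alpha{10}d(a,x)\quad\text{for all }a\in M\cap\mathrm B(x,1/k).$$

By separability, $M_{jk}$ is a countable union of sets of diameter at most $1/k$, and $f_j$ is bi-Lipschitz on each of them.

It remains to show that every $x\in M_{\mathsf{reg}}$ lies in some $M_{jk}$. This is clear if $x$ is isolated in $M$. Otherwise, use monotone convergence to find $k$ such that Lemma 2.5 applies with $r=0$ and $R=1/k$. Choose $b\in M\cap\mathrm B(x,R)$ with $b\ne x$. Then choose $h_j$ within $L^1(\mu)$-distance $\alpha/10$ of $v_{xb}\,\mathrm dw_{x,0}/\mathrm d\mu$. The lemma gives $x\in M_{jk}$. ∎

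## 4 Mean Sets in Euclidean Spaces

Let $\mathcal Q=\mathbb R^s$ with the Euclidean distance.

**Corollary 4.1.** *Let $Y$ have a Lebesgue density $f$.*

*(i) If $s\ge2$ and $f$ is bounded, then $M=M_{\mathsf{reg}}$, and $M$ has upper box dimension at most $1$.*

*(ii) If $s=2$ and $f\in L^{1/\alpha}(\mathbb R^2)$, then $M$ has Hausdorff dimension at most $1$.*

*Proof.* In (i), FROSTMAN($2$) holds. This implies $T(x,0)<\infty$ for all $x$, as well as FROSTMAN($2-\alpha$).

For (ii), let $\nu$ be the finite measure with density $f^{1/\alpha}$, and let $\epsilon>0$. Hölder's inequality gives $\mu(\mathrm B(x,r))\le\nu(\mathrm B(x,r))^\alpha(\pi r^2)^{1-\alpha}$. Thus $T(x,0)<\infty$ whenever $\nu(\mathrm B(x,r))=O(r^{1+\epsilon})$ as $r\to0$. The remaining points form a null set for the $(1+\epsilon)$-dimensional Hausdorff measure (Mattila, 1995, Theorem 6.9). Theorem 3.5 completes the proof. ∎

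**Theorem 4.2.** *Let $Y$ be any random vector in $\mathbb R^s$.*

*(i) The set $M$ contains no Jordan curve.*

*(ii) If $\mu$ has finite support, then $M$ is finite. In particular, every sample mean set is finite.*

*Proof.* (i) Suppose $\Gamma\subseteq M$ is a Jordan curve. By Douglas (1931), every Jordan curve in $\mathbb R^s$ spans a minimal disc. That is, there is a continuous map $u$ from the closed unit disc to $\mathbb R^s$ that is harmonic and weakly conformal in the interior and maps the boundary homeomorphically onto $\Gamma$.

As in (1), the Hessian of $z\mapsto(|z-y|^2+\epsilon)^{\alpha/2}$ has nonnegative trace on every plane. By the chain rule, its composition with $u$ is subharmonic. Letting $\epsilon\downarrow0$ and integrating over $y$ shows that $F\circ u$ is subharmonic. It equals $\min F$ on the boundary, so by the maximum principle $u$ maps into $M$. But $u$ is weakly conformal and nonconstant, so it has rank $2$ somewhere. This contradicts Theorem 3.2.

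(ii) Near an atom $y$, we have $F(q)-F(y)\ge\mu(\{y\})|q-y|^\alpha-C|q-y|$. So atoms in $M$ are isolated in $M$.

Let $x$ be a non-isolated point of $M$. Then $F$ is real analytic near $x$, and its Hessian at $x$ is singular. By (1), the kernel of the Hessian is a line, which we take as the first axis. By the implicit function theorem, the equations $\partial_2F=\dots=\partial_sF=0$ define an open analytic arc through $x$ that contains all nearby points of $M$. On this arc, the zeros of the analytic function $F-\min F$ accumulate at $x$. Hence $M$ coincides with the arc near $x$.

Thus the non-isolated points of $M$ form a compact one-dimensional manifold without boundary. By (i), it is empty. So $M$ is compact and discrete. ∎

## 5 Fractal Mean Sets in the Plane

Let $\mathcal Q=\mathbb R^2$. Write $d_K(x)$ for the distance from $x$ to a set $K$. We use the following global form of Reifenberg flatness.

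**Definition 5.1.** A nonempty closed set $K\subseteq\mathbb R^2$ is *$\delta$-flat* if for all $z\in K$ and $r>0$ there is a line $\ell$ through $z$ such that $d_\ell\le\delta r$ on $K\cap\mathrm B(z,r)$ and $d_K\le\delta r$ on $\ell\cap\mathrm B(z,r)$.

We will prescribe the objective function and recover the density from it. For this, define

$$\mathcal Au(x)=c_\alpha\int_{\mathbb R^2}\frac{u(x)-u(y)}{|x-y|^{2+\alpha}}\,\mathrm dy,\qquad\mathcal L=\mathcal A\Delta.$$

The operator $\mathcal A$ is a multiple of the fractional Laplacian $(-\Delta)^{\alpha/2}$. Moreover, $\Delta|\cdot|^\alpha=\alpha^2|\cdot|^{\alpha-2}$ is a multiple of the Riesz kernel of order $\alpha$. By Riesz inversion (Landkof, 1972, Chapter I, §1), we can fix $c_\alpha>0$ such that

$$\mathcal A\big(\alpha^2|\cdot|^{\alpha-2}*g\big)=g\tag{12}$$

for all bounded, integrable Lipschitz functions $g$. So we look for a nonnegative function that vanishes on the desired set and on which $\mathcal L$ is positive and integrable.

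**Theorem 5.2.** *For every $\sigma\in(\alpha,1)$ there is $\delta>0$ with the following property. Let $K$ be $\delta$-flat, and let $A\subseteq K$ be nonempty and compact. Then $A$ is the $\alpha$-Fréchet mean set of a distribution on $\mathbb R^2$ whose density satisfies $f\le Cd_K^{-\sigma}$ for some $C<\infty$, and $f(x)=O(|x|^{-4-\alpha})$ as $|x|\to\infty$.*

*Proof.* Set $\kappa=\sigma-\alpha$ and $\gamma=2-\kappa$. Take $\delta$ at most as large as in Lemma B.1 with $\tau=\sigma$, and assume $0\in K$. In Steps 1–4, the constants $c,C>0$ depend only on $\alpha$ and $\sigma$. There are five steps:

1. Construct a smooth substitute $G$ for $d_K^\gamma$.
2. Show $\mathcal LG\ge c\,d_K^{-\sigma}$.
3. Construct a radial objective function $F_0$ with the same order of growth at $0$.
4. Interpolate slowly between $G$ and $F_0$.
5. Reduce the set of minimizers to $A$.

*Step 1.* We use a variant of the regularized distance (Stein, 1970, Chapter VI). Let $\varphi$ be a smooth radial probability density supported in the unit disc, and let $\varphi_t=t^{-2}\varphi(\cdot/t)$. Let $\psi\ge0$ be smooth and supported in $[2,3]$, with $\int_0^\infty\psi(1/t)t^{\gamma-1}\,\mathrm dt=1$. Define

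$$G(x)=\int_0^\infty\psi\Big(\frac{\varphi_t*d_K(x)}t\Big)t^{\gamma-1}\,\mathrm dt.$$

As $|\varphi_t*d_K-d_K|\le t$, only $t\in[d_K(x)/4,d_K(x)]$ contributes. Thus $G=0$ on $K$. Outside $K$, the argument of $\psi$ runs through all of $[2,3]$, so $G>0$.

Since $d_K$ is $1$-Lipschitz, $|\nabla^j(\varphi_t*d_K)|\le Ct^{1-j}$ for $j=1,2,3$. Hence $G$ is smooth outside $K$, with

$$|\nabla^jG|\le Cd_K^{\gamma-j},\qquad j=0,1,2,3.\tag{13}$$

It follows that $G\in C^1(\mathbb R^2)$ and

$$|\nabla G(x)-\nabla G(y)|\le C|x-y|^{1-\kappa}.\tag{14}$$

Here we use (13) with $j=2$ if $|x-y|\le d_K(x)/2$, and with $j=1$ otherwise.

If $K$ is a line, then $\varphi_t*d_K(x)=d_K(x)$ for $t\le d_K(x)$, and therefore $G=d_K^\gamma$.

*Step 2.* By Lemma B.2 (i), $\mathcal LG$ is defined outside $K$. The quantity $d_K(x)^\sigma\mathcal LG(x)$ does not change when a similarity is applied to both $K$ and $x$.

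First let $K$ be the horizontal axis and $e=(0,1)$. Then $\Delta G=\gamma(\gamma-1)|x_2|^{-\kappa}$. After integrating out the horizontal variable, $\mathcal LG(e)$ is a positive multiple of

$$\int_{\mathbb R}\frac{1-|t|^{-\kappa}}{|1-t|^{1+\alpha}}\,\mathrm dt=\int_{|t|>1}\frac{(1-|t|^{-\kappa})(1-|t|^{\sigma-1})}{|1-t|^{1+\alpha}}\,\mathrm dt,$$

where we substituted $t\mapsto1/t$ on $(-1,1)$. This is positive because $\alpha<\sigma<1$. Write $\mathcal LG(e)=2c_0$.

We claim that $\mathcal LG\ge c_0d_K^{-\sigma}$ outside $K$ for all $\delta$-flat $K$, if $\delta$ is small enough. Otherwise, by invariance, there are $1/n$-flat sets $K_n\ni0$ with $d_{K_n}(e)=1$ whose functions $G_n$ satisfy $\mathcal LG_n(e)<c_0$.

Use flatness in $\mathrm B(0,\sqrt n)$. Along a subsequence, $d_{K_n}$ converges locally uniformly to the distance from a line through $0$. This line has distance $1$ from $e$, so it is the horizontal axis. By the formula for $G_n$, we get $\Delta G_n\to\gamma(\gamma-1)|x_2|^{-\kappa}$ outside that axis.

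We may pass to the limit in the integral defining $\mathcal LG_n(e)$. On $\mathrm B(e,\frac12)$, the functions $\Delta G_n$ are uniformly Lipschitz by (13). On bounded sets, they are uniformly integrable by Lemma B.1, since $\kappa<\sigma$. By the same lemma, the region $|y|>L\ge2$ contributes $O(L^{-\alpha})$, uniformly in $n$. Hence $\mathcal LG_n(e)\to2c_0$, a contradiction.

*Step 3.* On the two-dimensional sphere, the average $\alpha$-th power of the chordal distance to a point does not depend on the point. Stereographic projection and scaling turn this into

$$(t^2+|x|^2)^{\alpha/2}=c_1\int|x-y|^\alpha\,t^{2+\alpha}(t^2+|y|^2)^{-2-\alpha/2}\,\mathrm dy$$

for a constant $c_1>0$. Define

$$F_0(x)=\int_0^1\big((t^2+|x|^2)^{\alpha/2}-t^\alpha\big)t^{1-\sigma}\,\mathrm dt,\qquad f_0(y)=c_1\int_0^1\frac{t^{3-\kappa}\,\mathrm dt}{(t^2+|y|^2)^{2+\alpha/2}}.$$

Then $F_0$ equals $|\cdot|^\alpha*f_0$ up to an additive constant. By (12) and Fubini's theorem, $\mathcal LF_0=f_0$ outside $0$. Furthermore, $F_0>0$ outside $0$, and

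$$c\,\omega\le f_0\le C\omega,\quad\text{where }\omega(y)=\min(|y|^{-\sigma},|y|^{-4-\alpha}).$$

For $j=2,3$,

$$|\nabla^jF_0(x)|\le C\int_0^\infty(t+|x|)^{\alpha-j}t^{1-\sigma}\,\mathrm dt\le C|x|^{\gamma-j}.$$

Integration from $0$ gives the bound $C|x|^{\gamma-j}$ for $j=0,1$ as well. As in Step 1, $F_0$ satisfies (14).

*Step 4.* Let $W=G-F_0$. Since $d_K(x)\le|x|$, the function $W$ satisfies (14), and it satisfies (13) for $j=2,3$. Also $|\nabla^jW(x)|\le C|x|^{\gamma-j}$ for $j=0,1$.

Fix a smooth function $\chi_0\colon\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $\epsilon\in(0,1)$, set $\chi(x)=\chi_0(\epsilon\log|x|)$ and $\chi(0)=1$. Then

$$|\nabla^j\chi(x)|\le C\epsilon|x|^{-j}\quad(j=1,2,3),\qquad|\chi(x)-\chi(y)|\le C\epsilon\Big|\log\frac{|x|}{|y|}\Big|.$$

Lemma B.2 (ii) applies to $\chi W$. We claim that, outside $K$,

$$|\mathcal L(\chi W)-\chi\mathcal LW|\le C\epsilon\,\omega.\tag{15}$$

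For $|x|\ge2$, this follows from (17) below, because $\chi(x)=0$ and $\int|\chi W|\le C\epsilon$.

Let $r=|x|<2$, and set $Z=2\nabla\chi\cdot\nabla W+W\Delta\chi$. Then

$$\mathcal L(\chi W)(x)-\chi(x)\mathcal LW(x)=c_\alpha\int\frac{(\chi(x)-\chi(y))\Delta W(y)}{|x-y|^{2+\alpha}}\,\mathrm dy+\mathcal AZ(x).$$

We bound the integral with $|\Delta W|\le Cd_K^{-\kappa}$ and Lemma B.1. Inside $\mathrm B(x,r/2)$, use dyadic annuli around $x$. Outside this ball, $|x-y|\ge c(r+|y|)$, and we use dyadic annuli around $0$. The two parts together are at most

$$C\epsilon r^{-1}\sum_{j\ge0}(2^{-j}r)^{1-\sigma}+C\epsilon\sum_{j\in\mathbb Z}\frac{(1+|j|)(2^jr)^{2-\kappa}}{((1+2^j)r)^{2+\alpha}}\le C\epsilon r^{-\sigma}.$$

Next, $|Z(y)|\le C\epsilon|y|^{-\kappa}$ everywhere, and $|Z(x)-Z(y)|\le C\epsilon r^{-1}|x-y|^{1-\kappa}$ for $y\in\mathrm B(x,r/2)$. As $1-\kappa>\alpha$, this gives $|\mathcal AZ(x)|\le C\epsilon r^{-\sigma}$. So (15) holds.

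Set $f_1=f_0+\mathcal L(\chi W)$. By Step 2, $\mathcal LG\ge c_0d_K^{-\sigma}\ge c_0\omega$. Hence

$$f_1\ge(1-\chi)f_0+\chi\mathcal LG-C\epsilon\,\omega\ge(c-C\epsilon)\,\omega.$$

Fix $\epsilon$, depending only on $\alpha$ and $\sigma$, such that $c-C\epsilon>0$. By Lemma B.2 (ii), $|\cdot|^\alpha*f_1$ equals

$$F_1=(1-\chi)F_0+\chi G$$

up to an additive constant. The function $F_1$ is nonnegative. Its zero set contains $K\cap\mathrm B(0,\exp(-1/\epsilon))$ and lies in the unit disc.

*Step 5.* As $\epsilon$ does not depend on $K$, we may apply a similarity and assume $0\in A\subseteq\mathrm B(0,\exp(-1/\epsilon))$. Choose a smooth, compactly supported function $\Psi\ge0$ whose zero set within the unit disc is $A$.

The function $\mathcal L\Psi$ is bounded and $O(|x|^{-4-\alpha})$, so $|\mathcal L\Psi|$ is at most a multiple of $\omega$. Thus $f_1+t\mathcal L\Psi$ is positive almost everywhere for small $t>0$. Normalize it to a probability density $f$. By Lemma B.2, $f$ satisfies the stated bounds, and its objective function is a positive multiple of $F_1+t\Psi$ plus a constant. The set of minimizers is $A$. ∎

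**Corollary 5.3.** *Let $\zeta\in(0,2-\alpha)$ and $p\in[1,1/\alpha)$. There is a distribution on $\mathbb R^2$ that satisfies FROSTMAN($\zeta$), has a density in $L^p$ and a finite second moment, and whose $\alpha$-Fréchet mean set is an arc of Hausdorff dimension greater than $1$. Hence the exponents in Corollary 3.4 and Corollary 4.1 (ii) cannot be lowered.*

*Proof.* Choose $\sigma>\alpha$ with $2-\sigma\ge\zeta$ and $p\sigma<1$. Take $\delta$ small enough for Theorem 5.2 and for Lemma B.1 with $\tau=p\sigma$. By appendix A, some $\delta$-flat set contains a compact arc of Hausdorff dimension greater than $1$. Let $f$ be the density that Theorem 5.2 provides for this arc.

Lemma B.1 shows that $f^p$ is locally integrable and that $\mu(\mathrm B(x,r))\le Cr^{2-\sigma}$. The remaining claims follow from the decay of $f$. ∎

**Remark 5.4.**

(i) The dimension $1$ in Corollaries 3.4 and 4.1 is attained by a smooth bounded density. Let $K$ be the horizontal axis, so that $G=|x_2|^\gamma$. The function $F_1=G+(1-\chi)(F_0-G)$ equals $G$ near $0$ and is at least $G$ near its own zero set. Away from that set, it is bounded below by a positive constant. The convolution $\varphi_t*G$ is an even convex function of $x_2$ alone. So for small $t$, $\varphi_t*F_1$ attains its minimum $\varphi_t*G(0)$ along a segment. The corresponding density is proportional to $\varphi_t*f_1$.

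(ii) By Theorem 3.2 and Corollary 5.3, the supremum of the Hausdorff dimensions of $\alpha$-Fréchet mean sets in separable Hadamard spaces lies strictly between $1$ and $2-\alpha$. Its value remains open.

## Appendix A Example: A Flat Koch Curve

Koch curves with a small angle are the standard examples of flat sets of dimension greater than $1$; see, e.g., David and Toro (1999). We recall the construction in the unbounded form that Definition 5.1 requires.

Let $\theta>0$ be small and $l=(2+2\cos\theta)^{-1}$. Replace the segment $[0,1]\times\{0\}$ by four consecutive segments of length $l$ with directions $0,\theta,-\theta,0$, and iterate. The limit is a self-similar arc $A$ of Hausdorff dimension

$$\frac{\log4}{\log(2+2\cos\theta)}>1.$$

Set $K=\bigcup_{n\ge0}l^{-n}(A\cup-A)$.

For each generation $n\in\mathbb Z$, the set $K$ is a two-sided chain of pieces, one for each edge of a polygonal line with edge length $l^n$. Consecutive edges turn by at most $2\theta$. Each piece is within Hausdorff distance $O(\theta l^n)$ of its edge.

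Non-adjacent pieces of generation $n$ have distance at least $l^n/2$. To see this, consider the coarsest generation $j\le n$ in which their ancestors are distinct and non-adjacent. These ancestors belong to a chain of eight consecutive, almost parallel edges, and at least one edge lies between them. So their distance is at least $(1-O(\theta))l^j$.

Thus a ball centered on $K$ with radius in $[l^{n+1}/4,l^n/4)$ meets only a piece containing its center and the two neighboring pieces. These three pieces are within Hausdorff distance $O(\theta l^n)$ of a segment that passes through the center and crosses the whole ball. Hence $K$ is $O(\theta)$-flat.

## Appendix B Auxiliary Results

**Lemma B.1.** *For every $\tau\in(0,1)$ there are $\delta>0$ and $C<\infty$ such that every $\delta$-flat set $K$ is a Lebesgue null set and*

$$\int_{\mathrm B(x,r)}d_K(y)^{-\tau'}\,\mathrm dy\le Cr^{2-\tau'}$$

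*for all $x\in\mathbb R^2$, $r>0$, and $\tau'\in[0,\tau]$.*

*Proof.* For $z\in K$, the set $K\cap\mathrm B(z,r)$ lies in a rectangle with sides $2r$ and $2\delta r$. It is therefore covered by at most $C_0/\delta$ balls of radius $\delta r$ centered on $K$, where $C_0$ is an absolute constant. By iteration, $(C_0/\delta)^k$ balls of radius $\delta^kr$ suffice. Hence $\{d_K\le\delta^kr\}\cap\mathrm B(x,r)$ has area at most $C(C_0\delta)^kr^2$.

Choose $\delta$ with $C_0\delta^{1-\tau}<1$. Then $K$ is a null set. Summing over the sets $\{\delta^{k+1}r<d_K\le\delta^kr\}$, $k\ge0$, and $\{d_K>r\}$ gives the bound. ∎

**Lemma B.2.** *Let $\sigma\in(\alpha,1)$, $\kappa=\sigma-\alpha$, and $\gamma=2-\kappa$. Let $K$ be as in Lemma B.1 with $\tau=\sigma$. Let $V$ be smooth outside $K$ with $|\nabla^jV|\le Cd_K^{\gamma-j}$ for $j=2,3$, and set $u=\Delta V$ outside $K$.*

*(i) There is $C'<\infty$ such that, for all $x\notin K$,*

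$$\int\frac{|u(x)-u(y)|}{|x-y|^{2+\alpha}}\,\mathrm dy\le C'd_K(x)^{-\sigma}.\tag{16}$$

*(ii) Assume in addition that $V\in C^1(\mathbb R^2)$ has compact support and a $(1-\kappa)$-Hölder continuous gradient. Then $|\cdot|^\alpha*\mathcal LV-V$ is constant. Outside the support of $V$,*

$$\mathcal LV(x)=-c_\alpha(2+\alpha)^2\int V(y)|x-y|^{-4-\alpha}\,\mathrm dy.\tag{17}$$

*Proof.* (i) Let $\rho=d_K(x)$. On $\mathrm B(x,\rho/2)$, use $|u(x)-u(y)|\le C\rho^{-1-\kappa}|x-y|$. Outside this ball, use $|u|\le Cd_K^{-\kappa}$ and apply Lemma B.1 on dyadic annuli around $x$. Both parts are $O(\rho^{-\sigma})$.

(ii) We first check that $u$ is the distributional Laplacian of $V$. Let $\varphi_t$ be the mollifier of section 5. Hölder continuity of $\nabla V$ gives $|\Delta(\varphi_t*V)|\le Ct^{-\kappa}$ everywhere. Where $d_K\ge2t$, we also have the bound $Cd_K^{-\kappa}$. So $|\Delta(\varphi_t*V)|\le Cd_K^{-\kappa}$ for all $t$, and dominated convergence gives the claim. Formula (17) follows by moving $\Delta$ onto the kernel.

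The left side of (16) is locally integrable in $x$ by Lemma B.1, and it is $O(|x|^{-2-\alpha})$ at infinity. Hence it is integrable. Fubini's theorem then gives $\int h\,\mathcal Au=\int u\,\mathcal Ah$ for all bounded Lipschitz functions $h$.

Take $h=\alpha^2|\cdot|^{\alpha-2}*g$ for a test function $g$, and use (12). This shows

$$\Delta\big(|\cdot|^\alpha*\mathcal LV\big)=\alpha^2|\cdot|^{\alpha-2}*\mathcal Au=u=\Delta V$$

in the sense of distributions. Thus $|\cdot|^\alpha*\mathcal LV-V$ is harmonic. It is $O(1+|x|^\alpha)$ by (16) and (17), so it is constant by Liouville's theorem. ∎
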